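\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\title[Convergence rates for $\beta$-Jacobi ensembles]{\bf Sharp convergence rates for $\beta$-Jacobi ensembles with varying temperature and parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d_n$ be the Kolmogorov distance between the empirical measure of the $\beta$-Jacobi ensemble with parameters $p_1,p_2\ge n$ and the Wachter law with the same parameters. We determine $\E d_n$ up to absolute constant factors for all $n,\beta,p_1,p_2$, and show that $d_n\to0$ almost surely if and only if $\beta n\to\infty$. When $1/n\ll\beta\ll\log^2n$, the ratio of $d_n$ to
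$$\frac{1}{2\beta n}+\frac{\sqrt2\,\log n}{\pi\sqrt{\beta}\,n}$$
tends to $1$ in $L^1$, however $p_1$ and $p_2$ vary. When $1/n\ll\beta\ll\log^{-2}n$, we also find the almost sure limiting profile of the error.
\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F15, 15B52

\section{Introduction}

For $\beta>0$ and real numbers $p_1,p_2\ge n\ge1$, the $\beta$-Jacobi ensemble is the random vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)\in[0,1]^n$ with density
\begin{equation}\label{density}
f(x_1,\dots,x_n)=c_{\beta,p_1,p_2}\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^nx_i^{\frac\beta2(p_1-n+1)-1}(1-x_i)^{\frac\beta2(p_2-n+1)-1}.
\end{equation}
For $\beta=1,2,4$ and integer $p_1,p_2$, this is the law of the eigenvalues of a MANOVA matrix. In general it describes a log gas at inverse temperature $\beta$. All of $\beta,p_1,p_2$ may depend on $n$.

Set $Y_i=((p_1+p_2)\lambda_i-p_1)/\sqrt{np_1}$ and $L_n=\frac1n\sum_{i=1}^n\delta_{Y_i}$. For $\gamma\in[0,1]$ and $\sigma\in[0,\infty)$ with $\gamma\sigma\le1$, let $\tilde\nu_{\gamma,\sigma}$ be the probability measure with density
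\begin{equation}\label{limit}
\frac{(1+\sigma)\sqrt{(y-y_-)(y_+-y)}}{2\pi(1+\sqrt\gamma y)(1-\sigma\sqrt\gamma y)}\mathbf 1_{(y_-,y_+)}(y),\qquad y_\pm=\frac{(1-\sigma)\sqrt\gamma\pm2\sqrt{1+\sigma-\sigma\gamma}}{1+\sigma}.
\end{equation}
Up to an affine map, it is the Wachter law if $\gamma\sigma>0$, the Marchenko--Pastur law if $\sigma=0<\gamma$, and the semicircle law if $\gamma=0$.

Nagel \cite{Nagel} obtained Marchenko--Pastur and semicircle limits for rescaled Jacobi ensembles with fixed $\beta$. Ma \cite{Ma} treated the three laws together when $\beta n\gg\log n$. Ma, Mao and Wang \cite[Theorem 1]{MMW} showed that $L_n\to\tilde\nu_{\gamma,\sigma}$ weakly, almost surely, under the assumption
$$({\bf H}):\qquad n/p_1\to\gamma\in[0,1],\qquad p_1/p_2\to\sigma\in[0,\gamma^{-1}),\qquad\beta n\to\infty.$$
Wang and Zeng \cite{WZ} recently proved a large deviation principle for $L_n$ under these conditions, allowing also $\gamma\sigma=1$. These theorems do not give the size of the error.

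Sharp results on the error concern fixed $\beta$. For $\beta=2$ with $p_1-n$ and $p_2-n$ fixed, Dai and Lu \cite{DL} proved that the Kolmogorov distance to the limit is asymptotic in probability to $\log n/(\pi n)$. See \cite{CMN,CFLW,BLZ} for the circular ensembles and for ensembles on the line. For $\beta\to0$ with $\beta n\gg n^{\varepsilon}$, Dworaczek Guera, Lambert and Peilen \cite{DLP} proved bulk local laws and central limit theorems for smooth statistics, for a fixed one-cut potential on the line.

Our object is to find the Kolmogorov distance, edges included, uniformly in the temperature and in $p_1,p_2$. Since the ratios in ({\bf H}) may converge arbitrarily slowly, we use their actual values and define
$$d_n=\sup_{y\in\mathbb R}\big|L_n((-\infty,y])-\tilde\nu_{n/p_1,\,p_1/p_2}((-\infty,y])\big|.$$
Almost sure statements hold for any coupling of the ensembles. The main result is the following.

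\begin{thm}\label{main}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(1)] For all $n\ge1$, $\beta>0$ and $p_1,p_2\ge n$,
$$c\,a_n\le\E d_n\le Ca_n,\qquad\PP(d_n>Ca_n)\le n^{-4},\qquad a_n:=\min\Big\{1,\frac1n+\frac1{\beta n}+\frac{\log n}{\sqrt\beta\,n}\Big\}.$$
Hence $d_n\to0$ almost surely if $\beta n\to\infty$. Otherwise $d_n$ does not tend to $0$ even in probability.
\item[(2)] If $\beta n\to\infty$, then for arbitrary sequences $p_1,p_2\ge n$,
$$\E\Big|nd_n-\frac1{2\beta}-\frac{\sqrt2\log n}{\pi\sqrt\beta}\Big|\le\frac{o(1)}\beta+C\Big(1+\sqrt{\frac{\log n}\beta}\,\log\log n\Big).$$
If in addition $\beta=o(\log^2n)$, then
$$d_n\Big/\Big(\frac1{2\beta n}+\frac{\sqrt2\log n}{\pi\sqrt\beta\,n}\Big)\longrightarrow1\quad\text{in }L^1.$$
\end{itemize}
\end{thm}

\begin{rmk}
If $n/p_1\to\gamma$ and $p_1/p_2\to\sigma<\infty$, then $\tilde\nu_{n/p_1,p_1/p_2}\to\tilde\nu_{\gamma,\sigma}$ in total variation, by \eqref{limit} and Scheff\'e's lemma. The limit has no atoms, so $L_n\to\tilde\nu_{\gamma,\sigma}$ weakly if and only if $d_n\to0$. Thus part (1) contains \cite[Theorem 1]{MMW} and shows that the condition $\beta n\to\infty$ there is necessary.
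\end{rmk}

\begin{rmk}[\bf The three temperature regimes]
Let $\beta n\to\infty$. If $\beta\log^2n\to t\in[0,\infty)$, then
$$\beta n\,d_n\to\frac12+\frac{\sqrt{2t}}\pi\quad\text{in }L^1.$$
The constant $1/2$ comes from a deterministic bias, and is the same for soft and hard edges. If $\log^{-2}n\ll\beta\ll\log^2n$, fluctuations dominate and the constant agrees with the results for fixed $\beta$ quoted above. If $\beta$ is at least of order $\log^2n$, then $\E d_n$ is of order $1/n$; we do not identify the constant in that regime. To our knowledge, the asymptotics $1/(2\beta n)$ and the transition at $\beta\asymp\log^{-2}n$ are new.
\end{rmk}

The proof uses several known ideas. Loop equations and the first correction to the mean of smooth statistics go back to Johansson \cite{Joh}; see \cite{DP} for the correction in the Jacobi case. Estimating high moments of the Stieltjes transform through loop equations is the method of Bourgade, Mody and Pain \cite{BMP}. Stein's method for $\beta$-ensembles was developed in \cite{LLW,AHMP,DLP}, and the comparison of maxima follows \cite{Cha,NPV}. The Riccati equation at high temperature and its linearization appear in \cite{ABG}; see also \cite{AD} for the soft edge. What we add is a set of estimates uniform in all four parameters and up to the edges, together with a sharp bound on the bias near the edges.

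Theorem \ref{main} is proved in the second section. The third section gives almost sure limits for the counting function and ends with an auxiliary comparison lemma.

\section{Proof of Theorem \ref{main}}

We split the centered counting function into a nearly Gaussian field, a bias and a negligible term. Throughout, $c,C$ and the constants in $\asymp$ are positive and absolute, unless a subscript shows a dependence. We write $\|\cdot\|_k$ for the $L^k(\PP)$ norm, $\partial_j=\partial/\partial\lambda_j$, and $F[z_1,\dots,z_k]$ for divided differences.

\subsection{Stieltjes transform and loop equation}

We work in the variables $\lambda_i$. Put $p=p_1+p_2$, $\kappa=2/\beta-1$ and
$$u_{1,2}=p^{-2}\big(\sqrt{p_1(p-n)}\mp\sqrt{np_2}\big)^2,\qquad u_0=\frac{u_1+u_2}2,\qquad\ell=\frac{u_2-u_1}2,$$
$$w(z)=z(1-z),\qquad P(z)=(p_1-n)(1-z)-(p_2-n)z,\qquad r(z)=\sqrt{(z-u_1)(z-u_2)},$$
where $r(z)\sim z$ at infinity. Expanding both sides gives
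\begin{equation}\label{disc}
p^2r^2=P^2-4n(p-n)w.
\end{equation}
In particular $0\le u_1<u_2\le1$. In these variables $\tilde\nu_{n/p_1,p_1/p_2}$ becomes the Wachter law $\nu_n$, with density $p|r|/(2\pi nw)$ on $[u_1,u_2]$. Thus
$$nd_n=\sup_x|N(x)|,\qquad N(x):=\#\{j:\lambda_j\le x\}-n\nu_n((-\infty,x]).$$
For nonreal $z$ define
$$s(z)=\sum_{j=1}^n\frac1{z-\lambda_j},\qquad\Delta(z)=s(z)-n\int\frac{\nu_n(dt)}{z-t},\qquad R=-\frac{pr}w,\qquad H=\Delta+\frac R2.$$
By Cauchy's formula and \eqref{disc},
\begin{equation}\label{Rmu}
R(z)=\int\frac{\mu(dt)}{z-t},\qquad\mu=2n\nu_n+(p_1-n)\delta_0+(p_2-n)\delta_1.
\end{equation}
Hence $H=s+P/(2w)$ is also the Stieltjes transform of a positive measure. For $z=x+\ii\eta$ with $\eta>0$, set
$$M(z)=\eta(1+\eta)|R(z)|,\qquad\Omega=\{x+\ii\eta:\ \eta>0,\ u_1-\eta\le x\le u_2+\eta\}.$$
The first lemma is deterministic. It is the source of the uniformity in $p_1$ and $p_2$.

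\begin{lem}\label{det}
Let $z=x+\ii\eta$ with $\eta>0$.
\begin{itemize}
\item[(1)] If $z\in\Omega$, then $|\Delta|+|R|\le C|\Delta+R|$ for every $\boldsymbol\lambda\in[0,1]^n$.
\item[(2)] If $x\in[u_1,u_2]$, then $1/10\le\partial\log M/\partial\log\eta\le3$.
\item[(3)] If $x\in[u_1,u_2]$ and $\eta\le\ell$, then $cn|r|/\ell^2\le|R|\le Cn/|r|$. In particular, $M(x+\ii\ell)\asymp n$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\theta_t=\arg(z-t)\in(0,\pi)$, which increases with $t\in\mathbb R$.

(1) It suffices to prove $|\Delta+R|\ge c|R|$. The function $\Delta+R$ is the Stieltjes transform of a measure $\mu'\ge\mu/2$ on $[0,1]$. If $\theta_1-\theta_0\le15\pi/16$, the numbers $(z-t)^{-1}$, $t\in[0,1]$, lie in a cone of that opening. Then
$$|\Delta+R|\ge c\int\frac{\mu'(dt)}{|z-t|}\ge\frac c2|R|.$$
Otherwise $|\theta_0+\theta_1-\pi|\le\pi/16$. On $\Omega$ we have $\theta_{u_1}\le3\pi/4$ and $\theta_{u_2}\ge\pi/4$, so
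$$\arg R=\tfrac12(\theta_{u_1}+\theta_{u_2})-\theta_0-\theta_1\in[-15\pi/16,-\pi/16].$$
Therefore $|\Delta+R|\ge\frac12|\im R|\ge c|R|$.

(2) The derivative equals
$$1+\frac\eta{1+\eta}+\frac{\sin^2\theta_{u_1}+\sin^2\theta_{u_2}}2-\sin^2\theta_0-\sin^2\theta_1,$$
which is at most $3$. Since $|z-u_1|\le|z|$ and $|z-u_2|\le|z-1|$, it is at least $1+\frac\eta{1+\eta}-\frac12(\sin^2\theta_0+\sin^2\theta_1)$. For $\eta\ge1$ this is at least $1/2$. For $\eta\le1$ one of the last two squared sines is at most $4/5$, which gives $1/10$.

(3) Let $0\le\eta\le\ell$. We have $|z|\le2u_2$ and $u_2|z-u_1|=(u_1+2\ell)|z-u_1|\le5\ell|z|$. Symmetrically, $|z-1|\le2(1-u_1)$ and $(1-u_1)|z-u_2|\le5\ell|z-1|$. This proves both inequalities with $n$ replaced by $n_*=p\ell^2/(u_2(1-u_1))$. Integrating them at $\eta=0$ and using $\int_{u_1}^{u_2}|R|\,dx=2\pi n$ gives $n_*\asymp n$. Finally, $|r(x+\ii\ell)|\asymp\ell$.
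\end{proof}

Since $w(t)/(z-t)=w(z)/(z-t)+t+z-1$, we have
\begin{equation}\label{sum}
\sum_j\frac{w(\lambda_j)}{z-\lambda_j}=w(z)H(z)+\frac p2z+(\text{a real number independent of }z).
\end{equation}
Define
\begin{equation}\label{xi}
\xi(z):=H^2-\frac{R^2}4-\kappa\frac{(wH)'+p/2}w=\Delta(\Delta+R)+\frac\kappa{w(z)}\sum_j\frac{w(\lambda_j)}{(z-\lambda_j)^2}.
\end{equation}
The second lemma is the loop equation.

\begin{lem}\label{loop}
For nonreal $z$ and smooth $G:[0,1]^n\to\mathbb C$,
$$\E[\xi(z)G]=\E[D_zG],\qquad D_z:=-\frac2{\beta w(z)}\sum_j\frac{w(\lambda_j)}{z-\lambda_j}\partial_j.$$
\end{lem}

\begin{proof}
Let $v(t)=w(t)/(z-t)$. The function $v(\lambda_j)fG$ is absolutely continuous in $\lambda_j$, vanishes at $\lambda_j=0,1$, and has an integrable derivative. So $\E[AG+\sum_jv(\lambda_j)\partial_jG]=0$, where $A=f^{-1}\sum_j\partial_j(v(\lambda_j)f)$. Symmetrizing the interaction term, and adding and subtracting its diagonal, we get
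$$A=\Big(1-\frac\beta2\Big)\sum_j\frac{w(\lambda_j)}{(z-\lambda_j)^2}+\frac\beta2\Big\{\sum_j\frac{P(\lambda_j)}{z-\lambda_j}+\sum_{i,j}v[\lambda_i,\lambda_j]\Big\}.$$
The expression in braces is $Ps+n(p-2n)+ws^2+n^2$, which equals $w(H^2-R^2/4)$ by \eqref{disc}. Thus $A=\frac\beta2w\xi$.
\end{proof}

Substituting $wH=w\Delta-pr/2$ in \eqref{xi} gives the identity
\begin{equation}\label{split}
\Delta=\frac\xi R+\kappa b+\cE,\qquad b:=\frac{r'-1}{2r},\qquad\cE:=\frac1R\Big(\kappa\frac{(w\Delta)'}w-\Delta^2\Big).
\end{equation}
Here
\begin{equation}\label{b}
b(z)=\frac1{4(z-u_1)}+\frac1{4(z-u_2)}-\frac1{2r(z)}=\int\frac{\mu_b(dt)}{z-t},
\end{equation}
where $\mu_b$ is $\frac14(\delta_{u_1}+\delta_{u_2})$ minus one half of the arcsine law on $[u_1,u_2]$.

\subsection{Decomposition of the counting function}

In Lemmas \ref{moments}--\ref{bias} and the estimates between them, we assume $n\ge3$ and $\beta n\ge1$. In particular $|\kappa|\le p$. Put
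$$q=2\lceil\log n\rceil,\qquad\Xi=\sqrt{\frac{\log n}\beta},\qquad\Lambda=1+\frac2\beta+\Xi,\qquad\rho=\frac{\sqrt2\log n}{\pi\sqrt\beta}.$$
If at most $n^4$ random variables satisfy $\|X_i\|_q\le1$, then
\begin{equation}\label{max}
\big\|\max_i|X_i|\big\|_q\le e^2,\qquad\PP\big(\max_i|X_i|>e^4\big)\le n^{-4}.
\end{equation}

\begin{lem}\label{moments}
For $z=x+\ii\eta\in\Omega$,
\begin{equation}\label{local}
\|\Delta(z)\|_{2q}\le\frac{C\Lambda}{\eta(1+\eta)}.
\end{equation}
If $x\in[u_1,u_2]$ and $M=M(z)\ge\Lambda$, then
\begin{equation}\label{errors}
\|\cE(z)\|_q\le\frac{C\Lambda^2}{\eta M},\qquad\Big\|\frac{\xi(z)}{R(z)}\Big\|_q\le\frac{C\Xi}\eta\min\Big\{1,\sqrt{\frac nM}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $T=|w(z)|^{-1}\sum_jw(\lambda_j)|z-\lambda_j|^{-2}$. Then
\begin{equation}\label{T}
T\le\frac{|H|}\eta,\qquad T\le\frac{Cn}{\eta^2(1+\eta)^2},\qquad|D_zG|\le\frac{2T}{\beta\eta}\max_j|z-\lambda_j|^2|\partial_jG|.
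\end{equation}
The first bound follows by taking imaginary parts in \eqref{sum}. The second holds because $\frac t{|z||z-t|}$ and $\frac{1-t}{|1-z||z-t|}$ are at most $\min\{2/\eta,1/\eta^2\}$ for $t\in[0,1]$. The third is immediate.

On $\Omega\cap\{\eta\ge1\}$ we have $|R|\ge cp/\eta$. With Lemma \ref{det}(1), this gives
$$T\le\frac{C|\Delta+R|}{\eta(1+\eta)^2}\quad\text{on all of }\Omega.$$
Take $G=\Delta^{q-1}\overline\Delta^{\,q}/(\Delta+R)$. By Lemma \ref{det}(1), $G$ is smooth and
$$|z-\lambda_j|^2|\partial_jG|\le Cq\,|\Delta|^{2q-2}/|\Delta+R|.$$
Lemma \ref{loop} and the second form of \eqref{xi} now yield
$$\E|\Delta|^{2q}\le\frac{C|\kappa|}{\eta(1+\eta)^2}\E|\Delta|^{2q-1}+\frac{Cq}{\beta\eta^2(1+\eta)^2}\E|\Delta|^{2q-2}.$$
H\"older's inequality gives \eqref{local}.

If $x\in[u_1,u_2]$, the disc of radius $\eta/2$ about $z$ lies in $\Omega$. So Cauchy's formula gives $\|\Delta'\|_q\le C\Lambda/(\eta^2(1+\eta))$. Since $|w'/w|\le2/\eta$, the bound on $\cE$ follows.

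The first form of \eqref{xi} gives $|z-\lambda_j|^2|\partial_j\xi|\le2|H|+4|\kappa|/\eta$. Lemma \ref{loop} with $G=\xi^{q/2-1}\overline\xi^{\,q/2}$ and H\"older's inequality imply
$$\|\xi\|_q^2\le\frac{Cq}{\beta\eta}\|T\|_q\Big(\|H\|_q+\frac{|\kappa|}\eta\Big).$$
Since $M\ge\Lambda$, \eqref{local} gives $\|H\|_q\le C|R|$. Also $|\kappa|/\eta\le C|R|$: use $M\ge\Lambda$ if $\eta\le1$, and $|\kappa|\le p$ if $\eta\ge1$. Finally $\|T\|_q\le C\eta^{-1}|R|\min\{1,n/M\}$ by \eqref{T}.
\end{proof}

Fix $x\in[u_1,u_2]$. By Lemma \ref{det}(2), $M(x+\ii\eta)$ increases from $0$ to $\infty$. Let $\eta_0(x)$ be the height at which $M=\Lambda$. Let $\eta_1(x)$ be the smaller of $\ell$ and the height at which $M=\Lambda\log^2n$. Almost surely $x$ is not one of the $\lambda_j$, and then $N(x)=\frac1\pi\int_0^\infty\re\Delta(x+\ii\eta)\,d\eta$. By \eqref{split},
\begin{equation}\label{UVW}
N(x)=U(x)+V(x)+W(x),
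\end{equation}
where, with all integrands evaluated at $x+\ii\eta$,
\begin{gather*}
U(x)=\frac1\pi\int_0^{\eta_0}\re\Delta\,d\eta+\frac1\pi\int_{\eta_0}^\infty\re(\kappa b+\cE)\,d\eta,\\
V(x)=\frac1\pi\int_{[\eta_0,\infty)\setminus[\eta_1,\ell]}\re\frac\xi R\,d\eta,\qquad W(x)=\frac1\pi\int_{\eta_1}^\ell\re\frac\xi R\,d\eta.
\end{gather*}
We claim that
\begin{equation}\label{UV}
\|U(x)\|_q\le C\Lambda,\qquad\|V(x)\|_q\le C\,\Xi\log\log n.
\end{equation}
On the range defining $V$, either $\Lambda\le M\le\Lambda\log^2n$ or $M\ge\max\{\Lambda,cn\}$. Since $d\eta/\eta\le10\,dM/M$, the second bound follows from \eqref{errors}.

For the first bound, put $u=(x-t)/\eta$ and note that
$$\int_0^\eta\re\frac{d\eta'}{x+\ii\eta'-t}=\arctan\frac1u,\qquad\Big|\arctan\frac1u-\frac u{1+u^2}\Big|\le\frac C{1+u^2}.$$
Integrate against $\sum_j\delta_{\lambda_j}-n\nu_n$. Its variation is dominated by the measure $\mu'$ with transform $\Delta+R$. Hence
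\begin{equation}\label{micro}
\Big|\int_0^\eta\re\Delta(x+\ii\eta')\,d\eta'\Big|\le C\eta\,(|\Delta|+|R|)(x+\ii\eta),\qquad\eta>0.
\end{equation}
Moreover, by \eqref{b}, \eqref{errors} and Lemma \ref{det}(2),
\begin{equation}\label{tails}
\int_{\eta_0}^\infty\re b\,d\eta=\int\arctan\frac{x-t}{\eta_0}\,\mu_b(dt),\qquad\|\cE\|_q\le\frac{C\Lambda}\eta\Big(\frac{\eta_0}\eta\Big)^{1/10}\quad(\eta\ge\eta_0).
\end{equation}
Together with \eqref{local} at height $\eta_0$, these prove the first bound in \eqref{UV}.

\subsection{The maximum of the fluctuating part}

By Lemma \ref{loop}, $\E[W(x)G]=\E[\mathcal D_xG]$ for real smooth $G$, where
$$\mathcal D_x=\frac1\pi\re\int_{\eta_1(x)}^\ell\frac{D_{x+\ii\eta}}{R(x+\ii\eta)}\,d\eta$$
is a real vector field. Set $\Gamma(x,y)=\mathcal D_xW(y)$. For points $x_i\in[u_1,u_2]$, the bounded vector $X=(W(x_i))_i$ satisfies
\begin{equation}\label{stein}
\E[X_iF(X)]=\sum_j\E\Big[\Gamma(x_i,x_j)\frac{\partial F}{\partial X_j}(X)\Big]
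\end{equation}
for all smooth $F$. We show that $\Gamma$ is nearly deterministic.

Define $\omega=\omega(z)$ by $z-u_0=\frac\ell2(\omega+\omega^{-1})$ and $|\omega|<1$. Then $r=\frac\ell2(\omega^{-1}-\omega)$. For $z,z'$ in the upper half-plane write $\omega'=\omega(z')$ and
\begin{equation}\label{G}
\cG(z,z')=\log\frac{|1-\omega\omega'|}{|1-\omega\overline{\omega'}|}=\sum_{k\ge1}\frac2k\im(\omega^k)\im(\omega'^k).
\end{equation}
We have $\cG\ge0$, because
\begin{equation}\label{omega}
|1-\omega\omega'|^2-|1-\omega\overline{\omega'}|^2=4\im\omega\,\im\omega'>0.
\end{equation}
Let
\begin{equation}\label{Sigma}
\Sigma(x,y)=\frac1{\pi^2\beta}\int_{\eta_1(x)}^\ell\int_{\eta_1(y)}^\ell\partial_\eta\partial_{\eta'}\cG(x+\ii\eta,y+\ii\eta')\,d\eta'd\eta.
\end{equation}
The series in \eqref{G} shows that $\Sigma$ is a positive semidefinite kernel.

\begin{lem}\label{kernel}
For $x,y\in[u_1,u_2]$,
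$$\|\Gamma(x,y)-\Sigma(x,y)\|_q\le\frac C\beta,\qquad\Sigma(x,x)\le\frac{\log n+C}{\pi^2\beta},\qquad\|W(x)\|_q\le C\rho.$$
\end{lem}

\begin{proof}
If $\eta_1(x)=\ell$ or $\eta_1(y)=\ell$, then $\Gamma(x,y)=\Sigma(x,y)=0$. So we may assume that $M\ge\Lambda/\varepsilon$ on both segments of integration, where $\varepsilon=\log^{-2}n$. By \eqref{sum},
$$\frac\beta2\frac{D_zH(z')}{R(z)}=\frac1{pr(z)}\sum_j\frac{w(\lambda_j)}{(z-\lambda_j)(z'-\lambda_j)^2}=\frac{(wH)[z,z',z']}{pr(z)}=:k(z,z').$$
Hence, by \eqref{xi},
\begin{equation}\label{K}
K(z,z'):=\frac\beta2\frac{D_z\xi(z')}{R(z)R(z')}=k+\frac{2\Delta(z')}{R(z')}k-\frac\kappa{R(z')}\Big(\partial_{z'}k+\frac{w'(z')}{w(z')}k\Big).
\end{equation}
With $z=x+\ii\eta$, $z'=y+\ii\eta'$ and the same limits as in \eqref{Sigma},
\begin{equation}\label{Gamma}
\Gamma(x,y)=\frac1{\pi^2\beta}\re\iint\big(K(z,z')+K(z,\overline{z'})\big)\,d\eta'd\eta.
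\end{equation}
Since $r[z,z']=(1+\omega\omega')/(1-\omega\omega')$ and $d\omega/dz=-\omega/r$, we have
$$k_0(z,z'):=-\frac{r[z,z',z']}{2r(z)}=-\partial_z\partial_{z'}\log(1-\omega\omega').$$
Replacing $K$ by $k_0$ in \eqref{Gamma} therefore gives exactly $\Sigma(x,y)$.

To estimate $K-k_0$, let $z$ lie on the first segment and $z'$ on the second segment or its conjugate, with $\eta'=|\im z'|$. Suppose that a random holomorphic function $F$ satisfies $\|F(z)\|_{2q}\le A|r(z)|$, and $\|F(\zeta)\|_{2q}\le A|r(z')|$ for $|\zeta-z'|\le\eta'/2$. Then
\begin{equation}\label{dd}
\|F[z,z',z']\|_{2q}+\eta'\|F[z,z',z',z']\|_{2q}\le\frac{CA|r(z)|}{\eta\eta'}.
\end{equation}
If $|z-z'|\le\eta'/4$, this is Cauchy's estimate. Otherwise $|z-z'|\ge\max\{\eta,\eta'\}/5$. Writing the divided differences as Taylor remainders at $z'$ then bounds the left side by
$$\frac{CA|r(z)|}{|z-z'|^2}+\frac{CA|r(z')|}{\eta'|z-z'|},$$
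and \eqref{dd} follows from $|r(z')|\le(1+|z-z'|/\eta)|r(z)|$.

By \eqref{local}, we may apply \eqref{dd} to $F=w\Delta$ with $A=C\varepsilon p$, and to $F=wH$ with $A=Cp$. We obtain
$$\|k-k_0\|_{2q}\le\frac{C\varepsilon}{\eta\eta'},\qquad\|k\|_{2q}+\eta'\|\partial_{z'}k\|_{2q}\le\frac C{\eta\eta'}.$$
Also $\|\Delta(z')/R(z')\|_{2q}\le C\varepsilon$ and $|\kappa|/(\eta'|R(z')|)\le2\varepsilon$. So \eqref{K} gives $\|K-k_0\|_q\le C\varepsilon/(\eta\eta')$. Lemma \ref{det} gives $\log(\ell/\eta_1)\le C\log n$, and the first assertion follows.

Next, $\eta=\frac\ell2|\im\omega|(1-|\omega|^2)/|\omega|^2$, and $2|\im\omega|\le|1-\omega^2|=2|\omega r|/\ell$ by \eqref{omega}. For $\eta\le\ell$, Lemma \ref{det}(3) thus gives
$$e^{\cG(z,z)}=\frac{|1-\omega^2|}{1-|\omega|^2}\le\frac{|r|^2}{\ell\eta}\le\frac{3|r|}\eta\le\frac{Cn}{M(z)}.$$
Evaluate \eqref{Sigma} at the four corners and drop the two nonpositive terms. This proves the second assertion.

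Finally, \eqref{stein} gives $\E W(x)^q=(q-1)\E[W(x)^{q-2}\Gamma(x,x)]$. Hence
$$\|W(x)\|_q^2\le q\|\Gamma(x,x)\|_q\le C\rho^2.\qedhere$$
\end{proof}

Let $u_1=x_0<\dots<x_n=u_2$ be defined by $\nu_n([u_1,x_i])=i/n$. For $\delta\in(0,1/4]$, set
$$m=\Big\lceil\frac n{\Lambda\log^2n}\Big\rceil,\qquad y_i=u_1+\delta\ell\Big(1+\frac im\Big),\quad1\le i\le m.$$

\begin{lem}\label{maxW}
We have
$$\E\Big(\max_i|W(x_i)|-\rho\Big)_+\le C\,\Xi,\qquad\E\max_iW(y_i)\ge\rho-C_\delta\,\Xi-\frac{\log(1+1/\beta)}{\sqrt\beta}.$$
\end{lem}

\begin{proof}
Let $(Z_i)$ be a centered Gaussian vector with covariance $\Sigma(x_i,x_j)$. Apply Lemma \ref{compare} below to the vector with entries $W(x_i)$, $-W(x_i)$ and $0$, the last entry being shifted by $\rho$. By \eqref{stein}, Lemma \ref{kernel} and \eqref{max},
$$\E\big(\max_i|W(x_i)|-\rho\big)_+\le\E\big(\max_i|Z_i|-\rho\big)_++C\,\Xi.$$
Take $t=\pi\sqrt{2\beta}$, so that $t\rho=2\log n$ and $\E e^{tZ_i}\le Cn$. The Gaussian term is at most $2t^{-1}\sum_i\E e^{t(Z_i-\rho)}\le C/\sqrt\beta$. This proves the first bound.

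Now let $z,z'$ have real parts in $[u_1+\delta\ell,u_1+2\delta\ell]$ and heights in $(0,\ell]$. There $|r|\asymp_\delta\ell$, so $M\asymp_\delta n\eta/\ell$ by Lemma \ref{det}(3). Consequently $\eta_1(y_i)\asymp_\delta\ell/m$. Also $\im\omega,\im\omega'\le-c_\delta$. From \eqref{omega} and
$$|z-\overline{z'}|=\frac{\ell\,|\omega-\overline{\omega'}|\,|1-\omega\overline{\omega'}|}{2|\omega\omega'|}$$
we get $\cG(z,z')=\log(\ell/|z-\overline{z'}|)+O_\delta(1)$. Therefore
$$\pi^2\beta\,\Sigma(y_i,y_j)=\log\frac m{1+|i-j|}+O_\delta(1).$$
By P\'olya's criterion, $\log\frac m{1+|i-j|}$ is the covariance of a centered Gaussian vector $(Z_i')_{i\le m}$. We use \cite[Theorem 1.2]{DRZ} in dimension one: a centered Gaussian vector with variances $\log m$ and covariances $\log m-\log_+|i-j|+O(1)$ has expected maximum $\sqrt2\log m-\frac3{2\sqrt2}\log\log m+O(1)$ as $m\to\infty$. Since $m\le n$, Lemma \ref{compare} applied with $Z'/(\pi\sqrt\beta)$ gives
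$$\E\max_iW(y_i)\ge\frac{\sqrt2\log m-C\log\log n}{\pi\sqrt\beta}-C_\delta\,\Xi.$$
It remains to note that $\log m\ge\log n-\log(1+1/\beta)-C\log\log n$.
\end{proof}

\subsection{The bias at high temperature}

We recall some facts on Airy and Bessel functions. Consider the two pairs
\begin{align}
\Psi&=\Bi(-\tau)+\ii\Ai(-\tau),&\Phi&=\tfrac23\tau^{3/2};\label{airy}\\
\Psi&=-Y_\alpha(\tau)+\ii J_\alpha(\tau),&\Phi&=\int_\alpha^\tau\sqrt{1-\alpha^2/u^2}\,du\qquad(\alpha\ge0).\label{bessel}
\end{align}
As $\tau\to\infty$ with $0\le\arg\tau\le\pi/2$, the function $\Psi$ is asymptotic to a positive multiple of $\tau^{-1/4}e^{\ii(\Phi+\pi/4)}$ in the first case and of $\tau^{-1/2}e^{\ii(\Phi+\pi/4)}$ in the second. Each differential equation has another solution with $e^{-\ii\Phi}$ in place of $e^{\ii\Phi}$.

For $\tau>0$, the function $\Psi$ has no zeros and has a continuous argument $\Theta>0$ with $\Theta-\Phi\to\pi/4$ at $+\infty$. In the first case $\Theta(0)=\pi/6$ and $d\Theta/d\tau=1/(\pi|\Psi|^2)$. In the second case $d\Theta/d\tau=2/(\pi\tau|\Psi|^2)$. See \cite[\S\S9.7, 9.8, 10.17, 10.18]{NIST}. Moreover, by \cite[\S9.8]{NIST} and \cite[\S13.74]{Wat},
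$$\Ai^2(-\tau)+\Bi^2(-\tau)\le\frac1{\pi\sqrt\tau}\quad(\tau>0),\qquad J_\alpha^2(\tau)+Y_\alpha^2(\tau)\le\frac2{\pi\sqrt{\tau^2-\alpha^2}}\quad(\tau>\alpha).$$
So $\Theta-\Phi$ is nondecreasing on $\tau\ge0$, respectively on $\tau\ge\alpha$. On these half-lines we conclude that
\begin{equation}\label{phase}
0\le\Theta-\Phi\le\pi/4.
\end{equation}

Define $B(x)=-\frac1{2\pi}\arcsin\frac{x-u_0}\ell$. It decreases from $1/4$ to $-1/4$ on $[u_1,u_2]$.

\begin{lem}\label{bias}
Suppose $\beta n\to\infty$ and $\beta\log n\to0$. Let $S_n\subset[u_1,u_2]$ be deterministic sets of at most $n+1$ points. There are events $\mathcal A_n$ with $\PP(\mathcal A_n^c)\le n^{-4}$ such that the following hold uniformly on $\mathcal A_n$ and over $x\in S_n$.
\begin{itemize}
\item[(1)] $|U(x)|/\kappa\le1/4+o(1)$.
\item[(2)] If $S_n\subset[u_1+\delta\ell,u_2-\delta\ell]$ for a fixed $\delta>0$, then $U(x)/\kappa=B(x)+o(1)$.
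\item[(3)] If $S_n=\{u_1\}$ and $\beta(p_1-n)\to\infty$, then $U(u_1)/\kappa=1/6+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
The assumptions give $\Lambda/\kappa\to1$, $\Xi/\kappa\to0$ and $\Lambda/n\to0$. Let $\mathcal A_n$ be the event that no $\lambda_j$ lies in $S_n$ and that, for all $x\in S_n$,
\begin{equation}\label{good}
\eta_0|\Delta(x+\ii\eta_0)|\le C\Lambda,\qquad\int_{\eta_0}^{2\eta_0}\Big|\frac\xi R\Big|d\eta\le C\,\Xi,\qquad\int_{\eta_0}^\infty\Big(\frac\eta{\eta_0}\Big)^{1/20}|\cE|\,d\eta\le C\Lambda.
\end{equation}
For large $C$, Lemma \ref{moments}, \eqref{tails} and \eqref{max} give $\PP(\mathcal A_n^c)\le n^{-4}$.

The rest of the proof is deterministic. Take any subsequence, any points $x\in S_n$ and any configurations in $\mathcal A_n$. It suffices to prove the conclusions along a further subsequence.

\emph{Step 1: rescaling.} The reflection $\lambda_j\mapsto1-\lambda_j$ exchanges $p_1,p_2$ and changes the signs of $U$ and $B$. So assume $x\le u_0$. Since $\Lambda/n\to0$, Lemma \ref{det}(2),(3) gives $\eta_0/\ell\to0$. In particular $(u_2-x)/\eta_0\to\infty$. Pass to a subsequence with
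$$x/\eta_0\to t_0,\qquad(x-u_1)/\eta_0\to t_1,\qquad0\le t_1\le t_0\le\infty.$$
For a function $F$, write $\widehat F(\zeta)=\kappa^{-1}\eta_0F(x+\eta_0\zeta)$, $\im\zeta>0$. Then $|\widehat R(\ii)|\to1$. The formula for $R$ shows that $\widehat R\to-2\ii\Phi'$ locally uniformly, where the prime denotes $d/d\zeta$ and, for some $A>0$:
\begin{itemize}
\item[(a)] if $t_1=\infty$, then $\Phi=\zeta/2$;
\item[(b)] if $t_1<t_0=\infty$, then $\Phi$ is as in \eqref{airy} with $\tau=A(\zeta+t_1)$;
\item[(c)] if $t_0<\infty$, then $\Phi$ is as in \eqref{bessel} with $\tau=A\sqrt{\zeta+t_0}$ and $\alpha=A\sqrt{t_0-t_1}$, so that $2\Phi'=A\sqrt{\zeta+t_1}/(\zeta+t_0)$.
\end{itemize}
From now on $\Phi,\Psi,\Theta$ are regarded as functions of $\zeta$, and $1/(\zeta+\infty)$ means $0$.

\emph{Step 2: the local limit.} We have $\im\widehat H\le0$, and $\widehat H(\ii)$ is bounded by \eqref{good}. By Montel's theorem we may assume $\widehat H\to h$ locally uniformly, with $\im h\le0$. By \eqref{xi},
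$$\widehat R\cdot\widehat{(\xi/R)}=\widehat H^2-\frac{\widehat R^2}4-\widehat H'-\frac{\eta_0w'}w\widehat H+\frac{\eta_0}{2r}\widehat R\ \longrightarrow\ h^2+\Phi'^2-h'-\frac h{\zeta+t_0},$$
where $w,w',r$ are evaluated at $x+\eta_0\zeta$. By the second bound in \eqref{good}, the limit vanishes on the segment $[\ii,2\ii]$. Hence it vanishes identically. Thus $\Psi_*=\exp(-\int h)$ solves
$$\Psi_*''+\frac{\Psi_*'}{\zeta+t_0}+\Phi'^2\Psi_*=0.$$
In cases (b) and (c) this is the Airy or Bessel equation in the variable $\tau$. Since $\frac d{dt}\log|\Psi_*(\ii t)|=\im h(\ii t)\le0$, the solution is bounded on $\ii[1,\infty)$. So it is a multiple of $e^{\ii\zeta/2}$ in case (a), and a multiple of $\Psi$ in cases (b) and (c).

It follows that $\widehat\Delta\to g$, where $g=0$ in case (a) and $g=-(\log(\Psi e^{-\ii\Phi}))'$ otherwise. By \eqref{split} and \eqref{b}, $\widehat{\cE}\to g-\frac1{4(\zeta+t_1)}$.

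\emph{Step 3: the integrals.} We have $\epsilon(|g|+|\Phi'|)(\ii\epsilon)\to0$ as $\epsilon\downarrow0$. Indeed, both functions are bounded near $0$ if $t_0>0$. If $t_0=0$, then $\alpha=0$, $\Phi'=O(|\zeta|^{-1/2})$ and $\Psi'/\Psi\sim1/(\zeta\log\zeta)$. So \eqref{micro} at height $\epsilon\eta_0$ controls the integral near $0$, and
$$\frac1\kappa\int_0^{\eta_0}\re\Delta\,d\eta\to\int_0^1\re g(\ii t)\,dt.$$
The third bound in \eqref{good} controls the integral near infinity, so
$$\frac1\kappa\int_{\eta_0}^\infty\re\cE\,d\eta\to\int_1^\infty\re\Big(g(\ii t)-\frac1{4(\ii t+t_1)}\Big)dt.$$
Finally, \eqref{tails} and $\eta_0/\ell\to0$ give
$$\frac1\pi\int_{\eta_0}^\infty\re b\,d\eta=B(x)-\frac18+\frac{\arctan t_1}{4\pi}+o(1).$$

In case (a), these limits give $U(x)/\kappa-B(x)\to0$. Only this case occurs under the assumption of (2), so (2) is proved.

In cases (b) and (c), $B(x)\to1/4$ and $\int_1^\infty\re(\ii t+t_1)^{-1}dt=\arctan t_1$. Therefore
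$$\frac{U(x)}\kappa\to\frac18+\frac1\pi\int_0^\infty\re g(\ii t)\,dt.$$
The function $\Psi$ has no zeros in the upper half-plane, being a multiple of $\Psi_*$. Consider the continuous argument of $\Psi e^{-\ii\Phi}$ in the first quadrant which equals $\Theta-\Phi$ on the positive axis. It tends to $\pi/4$ at $+\infty$. Since $\Psi e^{-\ii\Phi}$ is asymptotic to a constant times $\zeta^{-1/4}$, it tends to $\pi/8$ at $\ii\infty$. The last integral is thus $\Theta(0)-\Phi(0)-\pi/8$. By \eqref{phase},
$$\frac{U(x)}\kappa\to\frac{\Theta(0)-\Phi(0)}\pi\in\Big[0,\frac14\Big].$$
Together with case (a), this proves (1).

In (3) we have $t_1=0$. By \eqref{Rmu}, $|\widehat R(\ii)|\ge\kappa^{-1}(p_1-n)/(1+x^2/\eta_0^2)$, which forces $t_0=\infty$. So case (b) holds, and $\zeta=0$ corresponds to $\tau=0$. The limit is $1/6$.
\end{proof}

We can now assemble the estimates.

\begin{proof}[\bf Proof of Theorem \ref{main}]
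Monotonicity of distribution functions gives
\begin{equation}\label{grid}
nd_n\le1+\max_{0\le i\le n}|N(x_i)|.
\end{equation}
Let $e_n=1+\Xi\log\log n$. For $n\ge3$ and $\beta n\ge1$, we combine \eqref{UVW}, \eqref{UV}, \eqref{max} and Lemma \ref{maxW}. For every $t\ge0$ this yields
\begin{align}
\E(nd_n-\rho-t)_+&\le Ce_n+\E\big(\max_i|U(x_i)|-t\big)_+,\label{up}\\
\E\,nd_n&\ge\rho+\E\min_iU(y_i)-Ce_n-C_\delta\,\Xi-\frac{\log(1+1/\beta)}{\sqrt\beta}.\label{low}
\end{align}
The last fraction is at most $1/\beta$, and is $o(1/\beta)$ if $\beta\to0$.

(1) If $n\le2$ or $\beta n<1$, then $a_n\ge1/2$ and the upper bounds are trivial. Otherwise \eqref{UV} and Lemma \ref{kernel} give $\|N(x_i)\|_q\le C(1+1/\beta+\rho)$. Both upper bounds follow from \eqref{grid}, \eqref{max} and $d_n\le1$.

For the lower bound, note first that $d_n\ge1/(2n)$, since $\nu_n$ has no atoms. Next take $z=u_0+\ii\ell$. Lemma \ref{loop} with $G=1$ and \eqref{split} give $\kappa b(z)=\E[\Delta(z)-\cE(z)]$ for all parameters. Here $|b(z)|=(\sqrt2-1)/(4\ell)$, and $|R(z)|\ge cn/\ell$ by Lemma \ref{det}(3). The formula $\Delta(z)=-\int N(t)(z-t)^{-2}dt$ gives $\ell|\Delta|+\ell^2|\Delta'|\le Cnd_n$. Hence $\ell|\cE|\le C(|\kappa|+n)d_n$, and
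$$\E d_n\ge\frac{c|\kappa|}{n+|\kappa|}.$$
These two lower bounds settle the cases $n\le2$ and $\beta n<1$. In the remaining case they give $\E\,nd_n\ge c(1+1/\beta)$. Also, \eqref{low} with $\delta=1/4$ gives
$$\E\,nd_n\ge\rho-C(\Lambda+e_n)\ge\rho/2-C(1+1/\beta).$$
A convex combination of the two estimates proves $\E d_n\ge ca_n$.

Since $\log n/(\sqrt\beta\,n)\le1/(\beta n)+\log^2n/n$, we have $a_n\to0$ if and only if $\beta n\to\infty$. The last claims of (1) follow from the Borel--Cantelli lemma and $d_n\le1$.

(2) We treat two subsequences separately. On the first, $\beta\log n\ge1/\log\log n$. Then $1/\beta\le\Xi\sqrt{\log\log n}$, so $\Lambda\le Ce_n$. Apply \eqref{up} with $t=1/(2\beta)$ and \eqref{low} with $\delta=1/4$, bounding $U$ by \eqref{UV} and \eqref{max}. For $X=nd_n-\rho-1/(2\beta)$, this gives
\begin{equation}\label{final}
\E X_+\le Ce_n+o(1/\beta),\qquad\E X\ge-Ce_n-o(1/\beta).
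\end{equation}

On the complementary subsequence $\beta\log n\to0$, so Lemma \ref{bias} applies and $\beta\kappa\to2$. By \eqref{UV}, \eqref{max} and the Cauchy--Schwarz inequality, $\mathcal A_n^c$ contributes at most $C\Lambda n^{-2}=o(1/\beta)$ to the expectations involving $U$. Lemma \ref{bias}(1) and \eqref{up} give the first inequality in \eqref{final}. Since $B(y_i)\ge1/4-C\sqrt\delta$ and $C_\delta\,\Xi=o(1/\beta)$, Lemma \ref{bias}(2) and \eqref{low} give
$$\E X\ge-Ce_n-\frac{C\sqrt\delta+o(1)}\beta$$
for each fixed $\delta$. Letting $\delta\downarrow0$ gives the second inequality in \eqref{final}.

The stated bound follows from $\E|X|=2\E X_+-\E X$. If $\beta=o(\log^2n)$, then $e_n=o(\rho)$, which gives the last assertion.
\end{proof}

\section{Almost sure limits of the counting function}

When the bias dominates, the error has a deterministic shape, and the number of particles beyond a soft edge obeys a strong law.

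\begin{thm}\label{profile}
Suppose $\beta n\to\infty$ and $\beta\log^2n\to0$, and let $p_1,p_2\ge n$ be arbitrary. Then $\beta n\,d_n\to1/2$ almost surely. For each fixed $t\in(-1,1)$,
$$\beta N(u_0+t\ell)\to-\frac1\pi\arcsin t\quad\text{almost surely}.$$
If also $\beta(p_1-n)\to\infty$, then $\beta\,\#\{j:\lambda_j<u_1\}\to1/3$ almost surely. The same holds for $\#\{j:\lambda_j>u_2\}$ if $\beta(p_2-n)\to\infty$.
\end{thm}

\begin{proof}
By \eqref{UV} and Lemma \ref{kernel}, $\|V(x)+W(x)\|_q\le C\rho=o(1/\beta)$ uniformly in $x$. Let $S_n$ be as in Lemma \ref{bias}. By \eqref{max} and the Borel--Cantelli lemma, almost surely $\beta\max_{S_n}|N-U|\to0$ and $\mathcal A_n$ occurs for all large $n$.

Since $\beta\kappa\to2$, parts (2) and (3) of Lemma \ref{bias} give the profile and the limit $1/3$ at $u_1$. Reflection gives the limit at $u_2$. Part (1) and \eqref{grid} give $\limsup\beta nd_n\le1/2$. Letting $t\downarrow-1$ through rational values in the profile gives $\liminf\beta nd_n\ge1/2$.
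\end{proof}

We close with the comparison lemma used in Lemma \ref{maxW}. It is Chatterjee's quantitative Sudakov--Fernique inequality \cite{Cha}, with a random kernel as in \cite{NPV}. We include the short proof.

\begin{lem}\label{compare}
Let $X$ be a bounded random vector in $\mathbb R^m$. Suppose that integrable random variables $\Gamma_{ij}$ satisfy $\E[X_iF(X)]=\sum_j\E[\Gamma_{ij}F_j(X)]$ for all smooth $F$, where subscripts on $F$ denote partial derivatives. Let $Z$ be a centered Gaussian vector with covariance $(\Sigma_{ij})$. Then for every $v\in\mathbb R^m$,
$$\Big|\E\max_i(X_i+v_i)-\E\max_i(Z_i+v_i)\Big|\le2\sqrt{D\log m},\qquad D:=\E\max_{i,j}|\Gamma_{ij}-\Sigma_{ij}|.$$
\end{lem}

\begin{proof}
For $t>0$ let $F(x)=t^{-1}\log\sum_ie^{t(x_i+v_i)}$. Then $0\le F(x)-\max_i(x_i+v_i)\le t^{-1}\log m$ and $\sum_{i,j}|F_{ij}|\le2t$. Take $Z$ independent of $(X,\Gamma)$, and put $X^u=\sqrt uX+\sqrt{1-u}\,Z$. The assumption and Gaussian integration by parts give, for $0<u<1$,
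$$\Big|\frac d{du}\E F(X^u)\Big|=\frac12\Big|\sum_{i,j}\E\big[(\Gamma_{ij}-\Sigma_{ij})F_{ij}(X^u)\big]\Big|\le tD.$$
The difference of the expected maxima is thus at most $tD+t^{-1}\log m$ in absolute value. Optimizing over $t$ finishes the proof.
\end{proof}

\end{document}
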